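\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\DeclareMathOperator{\len}{len}

\title{\bf High-dimensional Adversarial Training in\\ Nonlinear Regression: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression, adversarial training under $\ell_\infty$-perturbation attains the minimax rate $s\log p/n$ without a penalty. This paper determines what replaces that result for neural networks. We consider functions of a fixed number $k$ of linear features of $p>n$ inputs, with no bound on any weight. Up to powers of $\log n$, the worst-case prediction error of adversarial training with perturbation magnitude $\delta$ is $\delta+\log p/(n\delta^2)$ for a fixed ReLU architecture. A term $1/(n\delta^k)$ is added when the layers after the first are unrestricted. The resulting rates, $(\log p/n)^{1/3}$ and $(\log p/n)^{1/3}+n^{-1/(k+1)}$, are proved to be minimax, up to the same factors, over the regression functions in the model that are themselves robust. The fast rate under sparsity is lost: no choice of $\delta$ beats the cube-root rate, even over networks that use a single input.
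\end{abstract}

\section{Introduction}

Adversarial training fits a model to the worst-case loss over small perturbations of the inputs \cite{madry}. Given samples $(\bm X_1,Y_1),\dots,(\bm X_n,Y_n)$ in $\R^p\times\R$, a model class $\F$ and a perturbation magnitude $\delta$, it solves
\begin{equation}\label{at}
\min_{f\in\F}\ \widehat R_\delta(f),\qquad
\widehat R_\delta(f)=\frac1n\sum_{i=1}^n\sup_{\|\Delta\|_\infty\le\delta}\big(f(\bm X_i+\Delta)-Y_i\big)^2 .
\end{equation}

For linear models, this procedure is a good estimator as well as a defense. Take $\delta$ of order $\sqrt{\log p/n}$. Ribeiro et al.\ \cite{ribeiro} proved the \emph{slow rate} $\sqrt{\log p/n}$ for parameters of bounded $\ell_1$-norm. Xie and Huo \cite{xie} proved the \emph{fast rate} $s\log p/n$ for bounded $s$-sparse parameters under the restricted eigenvalue condition. Both rates are minimax up to logarithmic factors.

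Linear models are studied in this area as a guide to neural networks, where adversarial training is mainly used. So one would like to know whether the perturbation alone regularizes a network when $p>n$, whether the resulting rate is optimal, and whether it improves under sparsity.

We answer these questions for models $f(\bm x)=g(W\bm x)$ with $W\in\R^{k\times p}$. They include all networks whose first layer has $k$ units. Neither $W$ nor the link $g$ is penalized. We call a function \emph{robust} if its average oscillation over $\ell_\infty$-balls of radius $r$ is $O(r)$. For a linear function, this means that the coefficients have bounded $\ell_1$-norm. Up to powers of $\log n$, our results give the following.

\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & Fixed ReLU architecture & Unrestricted link\\
\hline
Worst-case error of \eqref{at} & $\delta+\frac{\log p}{n\delta^2}$ & $\delta+\frac{\log p}{n\delta^2}+\frac1{n\delta^k}$\\
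Minimax rate, robust functions & $(\frac{\log p}{n})^{1/3}$ & $(\frac{\log p}{n})^{1/3}+n^{-\frac1{k+1}}$\\
\hline
\end{tabular}
\end{center}

The first row, truncated at one, is both an upper and a lower bound for every $\delta\in(0,1]$. The upper bound requires only bounded inputs. The lower bounds in both rows hold for independent uniform inputs.

These results have two implications. Firstly, minimizing the first row over $\delta$ gives the second. Adversarial training is therefore minimax optimal over robust functions, with the exponent $1/2$ of the linear theory replaced by $1/3$ for networks. With an unrestricted link, the perturbation does all of the smoothing as well as the dimension reduction.

Secondly, the lower bound in the first row is attained by functions of one input. The fast rate of \cite{xie} thus fails by a polynomial factor for every architecture with at least three hidden layers and width at least two. It fails even if the data come from a sparse linear model. The cause is that one neuron can robustly memorize about $\log p/\delta^2$ samples. At the magnitude recommended by the linear theory, this is a constant fraction of the data.

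\subsection{Related Work}

The closest results are the linear ones in \cite{ribeiro,xie}. Stefansson et al.\ \cite{stefansson} extend the slow and fast rates to Wasserstein adversaries, again in the linear model.

For networks, the bounds on adversarial generalization in \cite{awasthi,balda,yin} depend on norms of the weights. Among them, \cite{balda} uses sparse approximation of the weights under $\ell_\infty$-attacks. Our weights are unconstrained, and our subject is the error in estimating the regression function. Minimax adversarial risks over smoothness classes are studied in \cite{peng}, and adversarial training of shallow ReLU networks is compared with such benchmarks in \cite{shallow}. Our concern is instead the regime $p>n$. Robust feature learning for multi-index models under $\ell_2$-perturbation is analyzed in \cite{mousavi}, where learning the features takes a number of samples polynomial in the dimension. Under a margin condition, \cite{daniely} gives online mistake bounds for networks in which the number of indices replaces the input dimension. To our knowledge, the two-sided risk bounds and the high-dimensional minimax rates above have not been established before.

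Several ingredients are borrowed. The random sparsification of an $\ell_1$-bounded vector is Maurey's argument, used for margin bounds in \cite{schapire}. Covering the input space to derive generalization from robustness goes back to \cite{xu}. The use of two perturbation radii follows robust learning with tolerance \cite{ashtiani}. The view of adversarial training as a penalty on oscillation appears, for classification, in \cite{bungert}. Our measure of robustness is the averaged modulus of smoothness \cite{sendov}, and the exponent $1/(k+1)$ is known from learning with average smoothness in dimension $k$ \cite{hanneke}. Bounding the error of a minimizer from below by exhibiting a competitor with a small objective is in the spirit of \cite{chatterjee}.

\subsection{Notations and Preliminaries}

The empirical measure of the inputs is $P_n$. For a probability measure $Q$, let $\|f\|_Q^2=\int f^2dQ$, and abbreviate $\|f\|_{P_n}$ to $\|f\|_n$. The length of an interval $I$ is $\len I$. The following assumptions hold throughout.

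\begin{assumption}[High-dimension]
We have $p>n\ge\max\{2,k\}$.
\end{assumption}

\begin{assumption}[Gaussian regression model]
The responses are $Y_i=f_*(\bm X_i)+\epsilon_i$, where $|f_*|\le1$. The errors are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs.
\end{assumption}

\begin{assumption}[Normalization]
The inputs lie in $[-1,1]^p$. They are either fixed or i.i.d.\ from a distribution $P$.
\end{assumption}

As in \cite{xie}, the \emph{prediction error} of $\hf$ is $\|\hf-f_*\|_n^2$. We call $\|\hf-f_*\|_P^2$ the \emph{test error}. Positive constants $c,C$ may depend on $k$, on $\sigma$, and on the robustness constant $L$ and the semialgebraic family introduced below. They never depend on $n$, $p$, $\delta$, the link size $D$, the weights or the design.

\subsection{Organization of this Paper}

Section \ref{upper} formulates the problem and gives the upper bounds. Section \ref{lower} gives the lower bounds, first for all estimators and then for adversarial training under sparsity. Section \ref{discussion} discusses the scope of the results. The proofs are in the appendix.

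\section{$\ell_\infty$-Adversarial-Trained Nonlinear Regression}\label{upper}

This section describes the model classes and then states an oracle inequality for problem \eqref{at}.

\subsection{Problem Formulation}

Let $\F$ be a subset of
\[
\F_k=\big\{\bm x\mapsto g(W\bm x):\ W\in\R^{k\times p},\ g:\R^k\to[-1,1]\text{ Borel}\big\}.
\]
The estimator $\hf$ is any measurable choice of an element of $\F$ with $\widehat R_\delta(\hf)\le\inf_\F\widehat R_\delta+1/n$.

To describe restricted links, fix a semialgebraic family of sets $S_\theta\subset\R^k$ and functions $g_\theta:\R^k\to[-1,1]$, indexed by a finite-dimensional parameter $\theta$. We say that $\F$ has \emph{link size} $D$ if each of its members has a link $g$ of the following form: $\R^k$ is partitioned into at most $D$ sets $S_{\theta_j}$, and $g=g_{\theta_j}$ on $S_{\theta_j}$. There are three main examples.
\begin{itemize}
\item \emph{Networks.} Fix a ReLU architecture with $k$ units in the first layer. Allow all real weights and biases, and clip the output to $[-1,1]$. Here $D=1$.
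\item \emph{Sieves.} The link is a clipped polynomial of fixed degree on each of $D$ boxes.
\item \emph{Unrestricted links.} For $\F=\F_k$, or any subclass, we may take $D=\infty$. This covers all activations, all depths and all widths after the first layer.
\end{itemize}
The complexity of problem \eqref{at} will be measured by
\begin{equation}\label{Lambda}
\Lambda=\Lambda(\delta)=\frac{\log p}{\delta^2}+\min\{D,\delta^{-k}\}.
\end{equation}

Let $I_rf(\bm x)$ be the smallest closed interval containing $\{f(\bm x+\Delta):\|\Delta\|_\infty\le r\}$. Its endpoints are universally measurable in $\bm x$. Define the average oscillation and the adversarial excess risk by
\begin{align*}
\omega_r(f;Q)&=\int\len I_rf(\bm x)\,dQ(\bm x),\\
\Ex_r(f;Q)&=\int\E_\epsilon\sup_{\|\Delta\|_\infty\le r}\big(f(\bm x+\Delta)-f_*(\bm x)-\epsilon\big)^2dQ(\bm x)-\sigma^2 .
\end{align*}
For a linear function, $\omega_r=2r\|\beta\|_1$. The next proposition shows that in general $\omega_r$ plays the role of the $\ell_1$-penalty.

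\begin{proposition}[Adversarial Risk and Oscillation]\label{prop}
For all $f\in\F_k$, $r\ge0$ and $Q$,
\[
\max\Big\{\|f-f_*\|_Q^2,\ \frac\sigma2\,\omega_r(f;Q)\Big\}\le\Ex_r(f;Q)\le2\|f-f_*\|_Q^2+(4+\sigma)\,\omega_r(f;Q).
\]
\end{proposition}

We call $f$ \emph{$L$-robust} if $\omega_r(f;P)\le Lr$ for all $r>0$. Every function that is $L/2$-Lipschitz in the $\ell_\infty$-norm is $L$-robust. Steep functions can be robust as well.

\begin{remark}\label{sparse}
Let $P$ be uniform on the cube. Then every network of a fixed architecture that uses at most $s$ inputs is $Cs$-robust, whatever its weights. Indeed, $\len I_rf(\bm x)$ is the measure of the set of levels $\tau\in[-1,1]$ for which the $r$-ball around $\bm x$ meets both $\{f>\tau\}$ and its complement. The boundary of $\{f>\tau\}$ lies in at most $C$ hyperplanes with $s$-sparse normal vectors. The ball meets a hyperplane with such a normal vector $w$ with probability at most $r\|w\|_1/\|w\|_\infty\le sr$.
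\end{remark}

\subsection{Convergence Analysis}

The following theorem needs no eigenvalue condition and no bound on the weights.

\begin{theorem}[Oracle Inequality for Adversarial Training]\label{oracle}
Let $0<\delta\le1$, $\rho=\delta/(4k)$ and $t\ge1$, and fix $f\in\F$. Each of the following holds with probability at least $1-5e^{-t}$.
\begin{enumerate}
\item[(a)] For a fixed design,
\[
\Ex_\rho(\hf;P_n)\le3\,\Ex_\delta(f;P_n)+C\,\frac{\Lambda\log n+t}{n}.
\]
\item[(b)] For i.i.d.\ inputs,
\[
\Ex_\rho(\hf;P_n)+\Ex_\rho(\hf;P)\le C\,\Ex_\delta(f;P)+C\,\frac{\Lambda\log n+t}{n}.
\]
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. After a change of basis in $\R^k$, the rows of $W$ have unit $\ell_1$-norm and the adversary can move each coordinate of $W\bm x$ freely by $\delta/k$. Replacing $W$ by a sparse matrix and rounding the result to a grid is then one of the adversary's moves. A small adversarial loss therefore forces a small ordinary loss for simple functions that enclose $\hf$.

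Taking $f=f_*$, applying Proposition \ref{prop} and integrating over $t$ gives the rates.

\begin{corollary}\label{rate}
Suppose that the inputs are i.i.d.\ and that $f_*\in\F$ is $L$-robust. For every $\delta\in(0,1]$,
\[
\E\|\hf-f_*\|_n^2+\E\|\hf-f_*\|_P^2\le C\min\Big\{1,\ \delta+\frac{\Lambda\log n}{n}\Big\}.
\]
In particular, both errors are at most $C\delta$ for the following choices, whenever they do not exceed one:
\[
\delta=\Big(\frac{\log p\log n}{n}\Big)^{1/3}\ \text{ if }D=1,\qquad
\delta=\Big(\frac{\log p\log n}{n}\Big)^{1/3}+\Big(\frac{\log n}{n}\Big)^{\frac1{k+1}}\ \text{ if }D=\infty .
\]
\end{corollary}

The theorem also applies to classical sparse nonparametric regression.

\begin{corollary}\label{holder}
Let $P$ be uniform. Suppose that $f_*$ is a function of $k$ unknown coordinates and that this function lies in a fixed H\"older ball of order $\alpha\ge1$ on $\R^k$. There is a sieve $\F$, with $W$ unconstrained, such that for $\delta=(\log p\log n/n)^{1/3}\le1$,
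\[
\E\|\hf-f_*\|_P^2\le C\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+k}}+C\Big(\frac{\log p\log n}{n}\Big)^{1/3},
\]
where $C$ also depends on the H\"older ball.
\end{corollary}

If $k\ge4\alpha$ and $p$ is polynomial in $n$, this matches, up to logarithms, the minimax rate for \emph{known} relevant coordinates \cite{stone}. No variable selection step is used.

\section{Optimality and the Loss of the Fast Rate}\label{lower}

This section shows that Corollary \ref{rate} is sharp in two senses. No estimator does better over robust functions, and adversarial training does no better over sparse ones.

\subsection{Problem Formulation}

Let $\phi(u)=\min\{1,\max\{0,u\}\}$ and
\[
\mathcal T=\big\{b+a\min\{\phi(\ell_1),\phi(\ell_2)\}:\ \ell_1,\ell_2\text{ affine on }\R^p,\ |a|+|b|\le1\big\}.
\]
Every ReLU architecture with at least three hidden layers, each of width at least two, contains $\mathcal T$. To see this, put $A_j=(1-(\ell_j)_+)_+$. Then the minimum above equals $1-(A_1)_+-(A_2-A_1)_+$.

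\begin{assumption}[Uniform design]\label{uniform}
The inputs are i.i.d.\ uniform on $[-1,1]^p$. Moreover $n^2\le p\le e^{\sqrt n}$, $k\ge2$, $L\ge5$, $\mathcal T\subset\F$, and $n$ exceeds a sufficiently large constant.
\end{assumption}

The coordinates of this design are independent, so the lower bounds are not caused by ill conditioning.

\subsection{Lower Bound Analysis}

\begin{theorem}[Minimax Rate for Robust Functions]\label{minimax}
Under Assumption \ref{uniform}, every estimator $\widetilde f$ satisfies
\[
\sup_{f_*\in\F,\ f_*\ L\text{-robust}}\E\|\widetilde f-f_*\|_n^2\ge c\Big(\frac{\log p}{n}\Big)^{1/3}.
\]
If $\F=\F_k$, the supremum is also at least $c(n\log n)^{-1/(k+1)}$. Both statements hold for the test error as well.
\end{theorem}

With Corollary \ref{rate}, this proves that adversarial training is minimax optimal up to a factor $(\log n)^{2/3}$, for networks and for unrestricted links.

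\begin{remark}
The cube root comes from localization. A robust nonlinear function can have slope $1/\mu$ in the $\ell_\infty$-norm on a region of probability $\mu$. There it can depend on $\mu^{-2}$ coordinates, while only about $n\mu$ samples fall in the region. These coordinates cannot be identified when $n\mu$ is of smaller order than $\mu^{-2}\log p$.
\end{remark}

The hard functions in Theorem \ref{minimax} use a growing number of inputs. By analogy with \cite{xie}, one might expect a rate near $\log p/n$ when $f_*$ uses only one. The next theorem rules this out for every perturbation magnitude.

\begin{theorem}[Prediction Error of Adversarial Training under Sparsity]\label{nofast}
Let Assumption \ref{uniform} hold. Suppose that either $D=1$, or $\F=\F_k$ and $D=\infty$. Let $\mathcal S$ be the set of $L$-robust members of $\mathcal T$ that depend only on $x_1$. For every $\delta\in(0,1]$ and every choice of $\hf$, the following hold.
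\begin{enumerate}
\item[(a)] Over networks of one input,
\[
\sup_{f_*\in\mathcal S}\E\|\hf-f_*\|_n^2\ge\frac{c}{\log^4n}\min\Big\{1,\ \delta+\frac\Lambda n\Big\}.
\]
\item[(b)] Over the linear models $f_*(\bm x)=\beta x_1$ on the cube,
\[
\sup_{|\beta|\le1/3}\E\|\hf-f_*\|_n^2\ge\frac{c}{\log^4n}\min\Big\{1,\ \delta^2+\frac\Lambda n\Big\}.
\]
\item[(c)] If $D=1$, the bound in (a) holds for the test error when the supremum is taken over all input distributions $P$ on the cube and all $f_*$ in the corresponding set $\mathcal S$.
\end{enumerate}
\end{theorem}

Part (a) and Corollary \ref{rate} determine the worst-case prediction error as a function of $\delta$, up to powers of $\log n$.

\begin{remark}
By Remark \ref{sparse}, for every fixed $s\ge1$, optimally tuned adversarial training has the rate $(\log p/n)^{1/3}$ over $s$-sparse networks, up to powers of $\log n$. These networks form a union of at most $p^s$ classes of bounded pseudo-dimension. Least squares over that union has error $O(\log p/n)$ by standard entropy bounds \cite{gyorfi}. Adversarial training thus loses a factor of about $(n/\log p)^{2/3}$.
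\end{remark}

\begin{remark}
Part (b) concerns the data model of \cite{xie} with $s=1$. There, adversarial training over linear functions has error $O(\log p/n)$. Over networks, its worst-case error is at least $c\sqrt{\log p/n}/\log^4n$ for every $\delta$. For $\delta$ of order $\sqrt{\log p/n}$, it is at least of order $1/\log^4n$.
\end{remark}

\section{Discussions}\label{discussion}

Of the two optimality properties of adversarial training in linear regression, one extends to nonlinear models and one does not. Optimality over robust functions persists at a new rate, and it calls for a larger perturbation. Adaptation to exact sparsity is lost.

The results concern global minimizers and say nothing about a particular training algorithm. The number of features $k$ is fixed, and the logarithmic factors are not optimized. Theorem \ref{nofast}(c) uses a worst-case input distribution. The exact test error for sparse $f_*$ under the uniform design remains open, since memorized samples need not affect fresh inputs. It is also open whether group perturbations \cite{xie} or Wasserstein adversaries \cite{stefansson} can improve the exponent for sparse networks.

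\begin{thebibliography}{99}\small
\bibitem{ashtiani} H. Ashtiani, V. Pathak and R. Urner. Adversarially robust learning with tolerance. \emph{ALT}, 2023.
\bibitem{awasthi} P. Awasthi, N. Frank and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. \emph{ICML}, 2020.
\bibitem{balda} E. R. Balda, A. Behboodi, N. Koep and R. Mathar. Adversarial risk bounds for neural networks through sparsity based compression. arXiv:1906.00698, 2019.
\bibitem{bungert} L. Bungert, N. Garc\'ia Trillos and R. Murray. The geometry of adversarial training in binary classification. \emph{Information and Inference}, 2023.
\bibitem{chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 2014.
\bibitem{daniely} A. Daniely, I. Mehalel and E. Mossel. Online learning of neural networks. arXiv:2505.09167, 2025.
\bibitem{goldberg} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
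\bibitem{gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{hanneke} S. Hanneke, A. Kontorovich and G. Kornowski. Near-optimal learning with average H\"older smoothness. \emph{NeurIPS}, 2023.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{mousavi} A. Mousavi-Hosseini, A. Javanmard and M. A. Erdogdu. Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449, 2024.
\bibitem{shallow} \emph{On optimality of adversarial training for shallow ReLU networks in regression}. arXiv:2612.32116, 2026.
\bibitem{peng} J. Peng and Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.
\bibitem{ribeiro} A. H. Ribeiro, D. Zachariah, F. Bach and T. B. Sch\"on. Regularization properties of adversarially-trained linear regression. \emph{NeurIPS}, 2023.
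\bibitem{schapire} R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 1998.
\bibitem{sendov} B. Sendov and V. Popov. \emph{The Averaged Moduli of Smoothness}. Wiley, 1988.
\bibitem{stefansson} E. Stefansson, D. V\"avinggren and A. H. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 1982.
\bibitem{xie} Y. Xie and X. Huo. High-dimensional (group) adversarial training in linear regression. arXiv:2405.13940, 2024.
\bibitem{xu} H. Xu and S. Mannor. Robustness and generalization. \emph{Machine Learning}, 2012.
\bibitem{yin} D. Yin, K. Ramchandran and P. Bartlett. Rademacher complexity for adversarially robust generalization. \emph{ICML}, 2019.
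\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Proposition \ref{prop}}

\begin{proof}
For a closed interval $I\subset[-2,2]$, put
\[
|I|_*=\max_{b\in I}|b|,\qquad Z(I,e)=\max_{b\in I}(b^2-2eb),\qquad\Psi(I)=\E Z(I,\epsilon).
\]
By convexity of the square,
\begin{equation}\label{Z}
\sup_{\|\Delta\|_\infty\le r}\big(f(\bm x+\Delta)-f_*(\bm x)-e\big)^2=e^2+Z\big(I_rf(\bm x)-f_*(\bm x),e\big).
\end{equation}
Hence $\Ex_r(f;Q)=\int\Psi(I_rf-f_*)\,dQ$. We have $\E\max_{b\in I}(-2\epsilon b)=\sqrt{2/\pi}\,\sigma\len I$, and $\Psi(I)\ge b^2$ for each $b\in I$. Therefore
\begin{equation}\label{Psi}
\max\{|I|_*^2,\ \tfrac\sigma2\len I\}\le\Psi(I)\le|I|_*^2+\sigma\len I.
\end{equation}
For $I=I_rf(\bm x)-f_*(\bm x)$ and $b=f(\bm x)-f_*(\bm x)$, we have $b\in I$ and $\len I\le2$. So $b^2\le|I|_*^2\le2b^2+4\len I$. Integrating \eqref{Psi} finishes the proof.
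\end{proof}

We will use three more properties of $Z$. It is monotone in $I$ under inclusion. It is $2|I|_*$-Lipschitz in $e$. It increases by at most $(4+2|e|)\eta$ when each endpoint of $I$ moves by at most $\eta$ within $[-2,2]$.

\section{Proof of Theorem \ref{oracle}}

We first enclose every member of $\F$ in a simple interval-valued function. Throughout the appendix, $\eta=1/(3n)$.

\begin{lemma}[Brackets]\label{bracket}
Let $0<\delta\le1$ and $\rho=\delta/(4k)$. There is a finite, nonrandom family $\B_\delta$ of Borel maps from $[-1,1]^p$ to the closed subintervals of $[-1,1]$, with
\[
\log|\B_\delta|\le C\Lambda(\delta)\log(n/\delta),
\]
that has the following property. For each $f\in\F$ and each probability measure $Q$ on the cube, there are $B\in\B_\delta$ and a Borel set $G$ with $Q(G^c)\le\eta$ such that
\begin{equation}\label{sandwich}
I_\rho f(\bm x)\subset B(\bm x)\subset I_\delta f(\bm x)+[-\eta,\eta]\qquad\text{for all }\bm x\in G.
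\end{equation}
\end{lemma}

\begin{proof}
Write $f(\bm x)=g(W\bm x)$ and $K_d=[-1,1]^d$.

\textbf{Part I: change of basis.} Take a $k$-dimensional subspace of $(\R^p,\|\cdot\|_1)$ that contains the rows of $W$. By Auerbach's lemma, it has a basis $w_1,\dots,w_k$ of unit vectors whose coordinate functionals have norm one. By the Hahn--Banach theorem, there are $\Delta_1,\dots,\Delta_k\in K_p$ with $w_i^\top\Delta_j=\bm1\{i=j\}$. Let $U$ have rows $w_i^\top$. Then $W=AU$ for a $k\times k$ matrix $A$. Since $U\sum_jv_j\Delta_j=v$ for all $v\in\R^k$,
\begin{equation}\label{auerbach}
k^{-1}K_k\subset UK_p\subset K_k .
\end{equation}

\textbf{Part II: sparsification.} Let $N=\lceil2\rho^{-2}\log(2k/\eta)\rceil$. Each $w_i$ is the mean of a random signed coordinate vector. Replace it by the average of $N$ independent copies of that vector, and call the resulting matrix $U'$. For each $\bm x\in K_p$, Hoeffding's inequality gives
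\[
\mathbb P(\|U'\bm x-U\bm x\|_\infty>\rho)\le2ke^{-N\rho^2/2}\le\eta .
\]
By Fubini's theorem, some realization of $U'$ has $Q(G^c)\le\eta$, where $G=\{\bm x\in K_p:\|U'\bm x-U\bm x\|_\infty\le\rho\}$. There are at most $(2p)^{kN}$ possible matrices $U'$.

Let $z(\bm x)$ be the point of $\rho\mathbb Z^k$ nearest to $U'\bm x$, with a fixed rule for ties. It lies in $\Gamma=\rho\mathbb Z^k\cap2K_k$, and $|\Gamma|\le(5/\rho)^k$. For $\bm x\in G$ we have $\|z(\bm x)-U\bm x\|_\infty\le3\rho/2$. So \eqref{auerbach} gives
\begin{equation}\label{inclusion}
U(\bm x+\rho K_p)\subset z(\bm x)+\tfrac52\rho K_k\subset U\bm x+4\rho K_k\subset U(\bm x+\delta K_p).
\end{equation}
For $z\in\Gamma$, let $M(z)$ be the smallest closed interval with endpoints in $\eta\mathbb Z\cap[-1,1]$ that contains $g(A(z+\frac52\rho K_k))$. Define $B(\bm x)=M(z(\bm x))$. Then \eqref{inclusion} implies \eqref{sandwich}.

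\textbf{Part III: counting.} The bracket $B$ is determined by $U'$ and the table $M$. There are at most $(7n)^{2|\Gamma|}$ tables.

If $D$ is finite, there is a second bound. The table is determined by the truth values of the statements
\[
\exists v\in\tfrac52\rho K_k:\quad A(z+v)\in S_{\theta_j}\ \text{ and }\ \pm g_{\theta_j}(A(z+v))>\tau,
\]
over $j\le D$, $z\in\Gamma$, $\tau\in\eta\mathbb Z\cap[-1,1]$ and both signs. By the Tarski--Seidenberg theorem, for each sign this is a fixed semialgebraic relation between the parameter $(A,\theta_j)$ and the point $(z,\tau,\rho)$. Such a relation defines a class of finite VC dimension $d$ \cite{goldberg}. By Sauer's lemma, there are at most $(7n|\Gamma|+1)^{2dD}$ tables.

Multiplying the smaller of the two counts by $(2p)^{kN}$ proves the lemma.
\end{proof}

We apply the lemma with $Q=P_n$ for a fixed design, and with $Q=(P+P_n)/2$ for a random one. In both cases $G$ contains every sample point. In the second case, $P(G^c)\le1/n$.

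We also use a standard consequence of Bernstein's inequality. For a fixed function $0\le\xi\le C$, i.i.d.\ inputs and $u>0$, each of
\begin{equation}\label{bernstein}
\int\xi\,dP\le2\int\xi\,dP_n+\frac{Cu}n,\qquad\int\xi\,dP_n\le2\int\xi\,dP+\frac{Cu}n
\end{equation}
holds with probability at least $1-e^{-u}$.

\begin{proof}[Proof of Theorem \ref{oracle}]
Since $\Ex_\rho\le4+2\sigma$, we may assume $\Lambda<n$. Then $\delta\ge n^{-1/2}$, and so $H:=\log|\B_\delta|\le C\Lambda\log n$.

(a) Fix intervals $I_1,\dots,I_n\subset[-2,2]$ and let $S=\sum_i\Psi(I_i)$. By \eqref{Psi}, the sum $\sum_iZ(I_i,\epsilon_i)$ is a $2\sqrt S$-Lipschitz function of $\bm\epsilon$ with mean $S$. By Gaussian concentration, each of its one-sided deviations is at most
\[
2\sigma\sqrt{2uS}\le S/2+4\sigma^2u
\]
with probability at least $1-e^{-u}$.

Apply the lower deviation bound to the intervals $B(\bm X_i)-f_*(\bm X_i)$, for all $B\in\B_\delta$, with $u=H+t$. Apply the upper one to $I_\delta f(\bm X_i)-f_*(\bm X_i)$ with $u=t$. Gaussian concentration also gives $\|\bm\epsilon\|_1/n\le2\sigma t$ with probability at least $1-e^{-t}$.

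On these three events, let $B$ be the bracket of $\hf$, and write $\Psi_B=\Psi(B-f_*)$. By \eqref{Z} and \eqref{sandwich},
\begin{align*}
\frac n2\int\Psi_B\,dP_n-4\sigma^2(H+t)
&\le\sum_iZ\big(B(\bm X_i)-f_*(\bm X_i),\epsilon_i\big)\\
&\le n\widehat R_\delta(\hf)-\|\bm\epsilon\|_2^2+\eta\sum_i(4+2|\epsilon_i|)\\
&\le n\widehat R_\delta(f)-\|\bm\epsilon\|_2^2+Ct\\
&\le\frac{3n}2\Ex_\delta(f;P_n)+Ct .
\end{align*}
The first inclusion in \eqref{sandwich} gives $\Ex_\rho(\hf;P_n)\le\int\Psi_B\,dP_n$, which proves (a).

(b) The preceding argument holds conditionally on the inputs. Apply the first inequality of \eqref{bernstein} to every $\Psi_B$ with $u=H+t$. Apply the second to $\Psi(I_\delta f-f_*)$ with $u=t$. The claim follows because
\[
\Ex_\rho(\hf;P)\le\int\Psi_B\,dP+(4+2\sigma)P(G^c). \qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{holder}}

\begin{proof}
Divide $[-2,2]^k$ into $J^k$ equal boxes, and extend the outer boxes to cover $\R^k$. Let the links be the clipped piecewise polynomials of degree $\lceil\alpha\rceil-1$ on this partition, so that $D=J^k$.

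Define $f\in\F$ by letting $W$ select the relevant coordinates and by using the Taylor polynomial of $f_*$ at the center of each original box. Then $|f-f_*|\le CJ^{-\alpha}$ on $[-2,2]^p$. On this cube, $f_*$ and each polynomial piece are $C$-Lipschitz in the $\ell_\infty$-norm.

Thus $\len I_\delta f(\bm x)\le C\delta$ if the $\delta$-ball around $W\bm x$ lies in one box. Otherwise the length is at most $C\delta+CJ^{-\alpha}$, and this case has probability at most $C\delta J$. Since $\alpha\ge1$, we get $\omega_\delta(f;P)\le C\delta$. Theorem \ref{oracle} and Proposition \ref{prop} now bound the expected test error by
\[
C\Big(J^{-2\alpha}+\delta+\frac{\log p\log n}{n\delta^2}+\frac{J^k\log n}{n}\Big).
\]
Take $J=\lceil(n/\log n)^{1/(2\alpha+k)}\rceil$.
\end{proof}

\section{Proof of Theorem \ref{minimax}}

We first construct $k$ linear features whose density is small on a large region. Let $T=\lceil4\log n\rceil$ and
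\[
V(\bm x)=\frac1T\sum_{j=k}^{k+T-1}x_j,\qquad\zeta(\bm x)=(x_1,\dots,x_{k-1},V(\bm x)).
\]
Then $\|\zeta(\Delta)\|_\infty\le\|\Delta\|_\infty$. Under the uniform distribution, the coordinates of $\zeta$ are independent. The density $\pi$ of $V$ is symmetric and log-concave, hence nonincreasing on $[0,\infty)$. Put $\Pi(v)=P(V\ge v)$.

\begin{lemma}[Low-Density Region]\label{tail}
For $1/n\le\mu\le1/2$, define $v_0$ by $\Pi(v_0)=\mu$. Then $\pi\le23T\mu$ on $[v_0,\infty)$, and $\Pi(v_0-r)\le\mu e^{23Tr}$ for all $r\ge0$.
\end{lemma}

\begin{proof}
Hoeffding's inequality gives $\Pi(3/4)\le e^{-9T/32}<1/n$, so $0\le v_0\le3/4$. The function $-\log\Pi$ is convex and nonnegative, and $\Pi(7/8)\ge16^{-T}$. Its derivative $\pi/\Pi$ is therefore at most $8T\log16\le23T$ on $(-\infty,3/4]$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
\textbf{Part I: the cube-root term.} Let $s=\lceil(n/\log p)^{2/3}\rceil$ and $\mu=s^{-1/2}$. Then $\mu\asymp(\log p/n)^{1/3}$, $s\le\sqrt p$ and $n\mu\le s\log p$. Both $s$ and $n\mu$ tend to infinity.

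A random $s$-subset of $\{2,\dots,p\}$ meets a given one in more than $s/2$ elements with probability at most $2^s(s/(p-1))^{s/2}$. A greedy choice therefore gives at least $e^{cs\log p}$ such subsets with pairwise intersections of size at most $s/2$. For each of them, and a constant $a\in(0,1]$ chosen below, define
\[
f_S(\bm x)=a\min\Big\{\phi\Big(\frac{x_1-1+4\mu}{2\mu}\Big),\ \phi\Big(\frac1{\sqrt s}\sum_{j\in S}x_j\Big)\Big\}\in\mathcal T.
\]
This function is $a/\mu$-Lipschitz in the $\ell_\infty$-norm and vanishes when $x_1\le1-4\mu$. It is $L$-robust because
\[
\omega_r(f_S;P)\le(2\mu+r/2)\min\{1,2r/\mu\}\le5r .
\]

For $S\ne S'$, consider the three independent sums $s^{-1/2}\sum x_j$ over $S\cap S'$, $S\setminus S'$ and $S'\setminus S$. The first lies in $[-1,1]$ with probability at least $5/6$, by Chebyshev's inequality. By the central limit theorem, with probability at least $c$ the second is at least $2$ and the third is at most $-1$. If these events occur and $x_1\ge1-2\mu$, then $f_S=a$ and $f_{S'}=0$. Thus $P(|f_S-f_{S'}|=a)\ge c_0\mu$ for an absolute constant $c_0>0$.

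Keep $N=\lceil e^{c_1n\mu}\rceil$ of the sets, where $c_1\le c_0/32$ is small enough for this to be possible. By the Chernoff bound, except with probability $N^2e^{-c_0n\mu/8}=o(1)$, all pairs satisfy $\|f_S-f_{S'}\|_n^2\ge a^2c_0\mu/2$. The same separation holds in $\|\cdot\|_P$.

The Kullback--Leibler divergence between the laws of the sample under $f_S$ and $f_{S'}$ is at most $n\mu a^2/\sigma^2$. Take $a^2=\min\{1,c_1\sigma^2/4\}$. By Fano's inequality, every test among the $N$ sets has average error probability at least $3/4-o(1)$. Apply this to the test that selects the $f_S$ nearest to $\widetilde f$. In either norm, for some $S$, the squared error is at least $a^2c_0\mu/8$ with probability at least $1/2$.

\textbf{Part II: the unrestricted link.} Let $\mu=(23Tn)^{-1/(k+1)}$, and take $v_0$ from Lemma \ref{tail}. Tile $\R^{k-1}\times[v_0,\infty)$ by a grid of cubes of side $\mu$. The vector $\zeta$ falls in any one cube with probability at most $23T\mu^{k+1}=1/n$. Give the cubes independent random signs. Let $f_*(\bm x)$ be $a$ times the sign of the cube containing $\zeta(\bm x)$, and let it be zero if $V(\bm x)<v_0$.

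We check that every such function is $L$-robust when $a$ is a small constant. Its oscillation over an $r$-ball is at most $2a$. The oscillation vanishes unless $V\ge v_0-r$ and some coordinate of $\zeta$ is within $r$ of a grid value. Let $q(r)$ be the probability of this event. It suffices to show $q(r)\le Cr$.

Since $T\mu\to0$, Lemma \ref{tail} gives $\Pi(v_0-2\mu)\le2\mu<1/2$, so $v_0>2\mu$. For $r\le\mu$, independence and the monotonicity of $\pi$ give
\[
q(r)\le(k-1)\frac{5r}{\mu}\,2\mu+2r\sum_{j\ge0}\pi\big(v_0+(j-1)\mu\big)
\le10(k-1)r+\frac{2r}\mu\Pi(v_0-2\mu)\le10kr .
\]
Let $r_0=\log(1/\mu)/(23T)$, so that $r_0\ge c$. For $\mu\le r\le r_0$, we have $q(r)/r\le\mu e^{23Tr}/r$. The right side is convex in $r$, so it is at most $\max\{2,1/r_0\}$. For $r>r_0$, we have $q(r)\le r/r_0$. This proves robustness.

With probability at least $\mu(1-1/n)^n\ge\mu/4$, a fresh input falls in a cube that contains no sample. The posterior variance of $f_*$ there is $a^2$, so the Bayes test error is at least $a^2\mu/4$.

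Likewise, each $\bm X_i$ is the only sample in one of the cubes with probability at least $\mu/4$. Then $Y_i$ is the only observation that carries information on $f_*(\bm X_i)=\pm a$. The Bayes risk of this one-dimensional problem is a positive constant. So the Bayes prediction error is also at least $c\mu$.
\end{proof}

\section{Proof of Theorem \ref{nofast}}

Write $\bar\Lambda=\min\{n,\Lambda\}$ and $\kappa=\Lambda\log n/n$. The first two lemmas treat small $\delta$, where the estimator memorizes noise. The third treats large $\delta$, where it erases signal.

\begin{lemma}[Memorization]\label{memorize}
In the setting of Theorem \ref{nofast}, let $f_*=0$ and $\delta\le1/\log^2n$. With probability at least $c$,
\begin{equation}\label{gain}
\inf_{f\in\F}n\widehat R_\delta(f)\le\|\bm Y\|_2^2-m ,
\end{equation}
where $m$ is nonrandom. We have $m\ge c\bar\Lambda$ if $D=1$, and $m\ge c\bar\Lambda/\log n$ if $\F=\F_k$.
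\end{lemma}

\begin{proof}
Let $q=\mathbb P(\epsilon\ge1)>0$. Suppose that $f$ equals one on the $\delta$-balls around $m$ samples with $Y_i\ge1$, and equals zero on the $\delta$-balls around all other samples. Then $f$ witnesses \eqref{gain}, because $(Y_i-1)^2\le Y_i^2-1$. We give two such constructions.

\textbf{Part I: one neuron.} Put
\[
\gamma=\max\{\delta,\sqrt{\log p/n}\},\qquad m=\lfloor c_2\log p/\gamma^2\rfloor,\qquad c_2=\min\{1/2400,\ q/4\}.
\]
For large $n$, we have $\gamma\le1/30$, $\gamma^2m\ge1$ and $m\le qn/4$. With probability $1-o(1)$, we can choose a set $\mathcal I$ of $m$ indices with $Y_i\ge1$. The choice is independent of the inputs, and we condition on it.

Call column $j$ \emph{good} if $\sum_{i\in\mathcal I}X_{ij}\ge5\gamma m$, and let $\lambda$ be the probability of this event. Consider the alternative law under which these $m$ entries are independent with density $(1+30\gamma x)/2$ on $[-1,1]$. Each entry then has mean $10\gamma$. By Chebyshev's inequality, the column is good with probability at least $1/2$ under this law. The divergence of this law from the uniform one is at most $300\gamma^2m$. The data-processing inequality gives $\frac12\log(1/\lambda)\le300\gamma^2m+\log2$. Hence $\lambda\ge p^{-1/4}/4$.

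With probability $1-o(1)$, the set $\mathcal J$ of good columns therefore has at least $p^{3/4}/8$ elements. Let $w$ be the average of the coordinate vectors indexed by $\mathcal J$, so that $\|w\|_1=1$.

Given $\mathcal J$, the good columns are independent. By exchangeability, their entries in the rows of $\mathcal I$ have mean at least $5\gamma$. Their other entries have mean zero. Since $|\mathcal J|\gamma^2\ge\sqrt n/8$, Hoeffding's inequality and a union bound over the rows show that, with probability $1-o(1)$,
\[
w^\top\bm X_i\ge4\gamma\quad(i\in\mathcal I),\qquad w^\top\bm X_i\le\gamma\quad(i\notin\mathcal I).
\]
The function $\phi((w^\top\bm x-2\gamma)/\gamma)\in\mathcal T$ has the required values, and $m\ge c\min\{n,\log p/\delta^2\}$. This proves the lemma if $D=1$, and also if $\delta^{-k}\le\log n\log p/\delta^2$.

\textbf{Part II: isolated samples.} In the remaining case, $\F=\F_k$. Apply Lemma \ref{tail} with
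\[
\mu=\min\Big\{\frac12,\ \frac1{46Tn(4\delta)^k}\Big\}.
\]
Here $n\mu\ge c\bar\Lambda/\log n$, which exceeds one for large $n$. Call sample $i$ \emph{isolated} if $Y_i\ge1$, $V(\bm X_i)\ge v_0+2\delta$, and $\|\zeta(\bm X_j)-\zeta(\bm X_i)\|_\infty>2\delta$ for all $j\ne i$. Since $T\delta\to0$, this event has probability at least
\[
q\,\mu(1-46T\delta)\big(1-23Tn\mu(4\delta)^k\big)\ge q\mu/4 .
\]
The number of isolated samples is at most the number of samples with $V\ge v_0$. So its second moment is at most $2(n\mu)^2$. By the Paley--Zygmund inequality, it is at least $qn\mu/8$ with probability at least $q^2/128$.

Let $g$ be the indicator of the union of the closed $\ell_\infty$-balls of radius $\delta$ around the points $\zeta(\bm X_i)$ of the isolated samples. Then $g\circ\zeta\in\F_k$ has the required values.
\end{proof}

\begin{lemma}[Memorization Forces Error]\label{force}
Let $f_*=0$, and fix any design. With probability $1-o(1)$, uniformly in the design, the following holds. If \eqref{gain} is true with $m\ge C$, then
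\[
\|\hf\|_n^2\ge\frac{c\,m^2}{n\bar\Lambda\log n}.
\]
\end{lemma}

\begin{proof}
We may assume $\|\bm\epsilon\|_2\le2\sigma\sqrt n$. The ordinary loss is at most the adversarial loss, so \eqref{gain} implies
\[
m-1\le2\sum_i\epsilon_i\hf(\bm X_i)\le4\sigma n\|\hf\|_n .
\]
This proves the claim if $\Lambda\ge n$.

Now let $\Lambda<n$. For $B\in\B_\delta$, let $b_i^B$ be the point of $B(\bm X_i)$ nearest to zero. By a union bound, with probability at least $1-1/n$,
\[
\bm\epsilon^\top b^B\le C\sqrt{\Lambda\log n}\,\|b^B\|_2\qquad\text{for all }B\in\B_\delta .
\]
Take $B$ to be the bracket of $\hf$. By \eqref{Z}, \eqref{sandwich} and \eqref{gain},
\[
-2\bm\epsilon^\top b^B\le\sum_iZ(B(\bm X_i),\epsilon_i)\le n\widehat R_\delta(\hf)-\|\bm Y\|_2^2+C\le-m/2 .
\]
Thus $\|b^B\|_2^2\ge cm^2/(\Lambda\log n)$. Finally, $|\hf(\bm X_i)|\ge|b_i^B|$, because $\hf(\bm X_i)\in B(\bm X_i)$.
\end{proof}

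\begin{lemma}[Bias]\label{bias}
Under Assumption \ref{uniform}, there is a constant $c_3\in(0,1/6]$ with the following property. Let $a,h\in(0,1]$ and $f_*(\bm x)=\psi(x_1)$, with $\|f_*\|_P^2\le6a^2h$. Suppose that $\psi\ge a$ on $A_+$ and $\psi\le0$ on $A_-$, where $P(x_1\in A_\pm)=h$. If
\[
ah\le c_3\delta\qquad\text{and}\qquad\kappa\le c_3\min\{h,a\delta\},
\]
then, with probability at least $1/2$, both $\|\hf-f_*\|_n^2$ and $\|\hf-f_*\|_P^2$ exceed $a^2h/256$.
\end{lemma}

\begin{proof}
Let $r=\delta/(8k)$. Apply Theorem \ref{oracle}(b) with the competitor $f=0$ and $t=\log n$. With probability $1-o(1)$, Proposition \ref{prop} then gives
\begin{equation}\label{smallosc}
\omega_{2r}(\hf;P)\le C(a^2h+\kappa)\le2Cc_3\,a\delta .
\end{equation}
We show that a small error forces a larger oscillation.

\textbf{Part I: from the sample to the population.} We claim that, on an event of probability $1-o(1)$, an error of at most $a^2h/256$ in either norm implies
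\begin{equation}\label{levels}
P\big(x_1\in A_+,\ \max I_r\hf<\tfrac58a\big)\le\frac h4,\qquad
P\big(x_1\in A_-,\ \min I_r\hf>\tfrac38a\big)\le\frac h4 .
\end{equation}
For the test error, this is Markov's inequality.

For the prediction error, associate with each $B\in\B_r$ the two sets
\[
\{x_1\in A_+,\ \max B(\bm x)<\tfrac34a\},\qquad\{x_1\in A_-,\ \min B(\bm x)>\tfrac14a\}.
\]
The hypothesis on $\kappa$ gives $\Lambda<n$, so $\log|\B_r|\le Cn\kappa$. By \eqref{bernstein}, with probability $1-o(1)$, every such set $E$ satisfies $P(E)\le2P_n(E)+C\kappa$.

Let $B\in\B_r$ be the bracket of $\hf$, with its set $G$. Since $\hf(\bm X_i)\in B(\bm X_i)$, a sample in either associated set has $|\hf-f_*|>a/4$. Hence $P_n(E)\le h/16$. For small $c_3$, it follows that
\[
P(E\cup G^c)\le h/8+C\kappa+1/n\le h/4 .
\]
On $G$, we have $B\subset I_r\hf+[-\eta,\eta]$, and $\eta\le\kappa/3\le a/8$. This proves \eqref{levels}.

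\textbf{Part II: oscillation along lines.} Consider the lines through the cube parallel to the first axis. By \eqref{levels} and Fubini's theorem, at least half of them contain both a point with $\max I_r\hf\ge5a/8$ and a point with $\min I_r\hf\le3a/8$. Fix such a line, and parametrize it by $x_1$.

For $u\in[0,r)$, consider the points $\tau_j=-1+u+jr$ in $[-1,1]$. Each $x_1\in[-1,1]$ is within $r$ of some $\tau_j$, and then $I_r\hf(x_1)\subset I_{2r}\hf(\tau_j)$. Consecutive intervals $I_{2r}\hf(\tau_j)$ intersect. Their union is therefore an interval of length at least $a/4$, and so
\[
\sum_j\len I_{2r}\hf(\tau_j)\ge a/4 .
\]
Integrating over $u$ gives $\int_{-1}^1\len I_{2r}\hf(x_1)\,dx_1\ge ar/4$. Averaging over the lines gives
\[
\omega_{2r}(\hf;P)\ge\frac{ar}{16}=\frac{a\delta}{128k}.
\]
This contradicts \eqref{smallosc} when $c_3$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nofast}]
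Let $\nu=1$ for part (a) and $\nu=2$ for part (b).

\textbf{First Case: $\kappa\le c_3^2\delta^\nu$.} For (a), take $a=1$, $h=c_3\delta$ and
\[
\psi(x_1)=\min\{\phi(2+x_1/h),\ \phi(2-x_1/h)\}.
\]
This function equals one for $|x_1|\le h$ and zero for $|x_1|\ge2h$. It belongs to $\mathcal S$, since its average oscillation is at most $(2h+r)\min\{1,2r/h\}\le5r$.

For (b), take $a=c_3\delta$, $h=1/4$ and $\psi(x_1)=2ax_1$ on $[-1,1]$.

In both cases Lemma \ref{bias} applies. The expected prediction and test errors are at least $c\delta^\nu$, which is at least $c(\delta^\nu+\Lambda/n)/2$.

\textbf{Second Case: $\kappa>c_3^2\delta^\nu$.} Since $\log p\le\sqrt n$ and $k\ge2$, we have $\delta^{k+2}\le C\log n/\sqrt n$. So $\delta\le1/\log^2n$ for large $n$, and $\bar\Lambda/\log n\to\infty$. Take $f_*=0$. Lemmas \ref{memorize} and \ref{force} give
\[
\E\|\hf\|_n^2\ge\frac{c\bar\Lambda}{n\log^3n}.
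\]
In this case $\delta^\nu+\Lambda/n\le C\Lambda\log n/n$, which proves (a) and (b).

\textbf{Test error.} Let $D=1$. The first case already covers the test error, so only the second remains. The function $f_*=0$ is robust under every distribution. Draw $n$ independent uniform points of the cube, and let $P$ be the uniform distribution on these atoms.

In a sample of size $n$ from $P$, count the atoms that are drawn exactly once and have response at least one. This count has mean at least $qn/e$, where $q=\mathbb P(\epsilon\ge1)$. By the bounded differences inequality, it is at least $qn/4$ with probability $1-o(1)$. The indices of these atoms are independent of the locations of all atoms.

Part I of Lemma \ref{memorize}, applied to the matrix of atoms, therefore gives \eqref{gain} with $m\ge c\bar\Lambda$. Lemma \ref{force} then gives $\|\hf\|_n^2\ge c\bar\Lambda/(n\log n)$ with probability $1-o(1)$.

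Also with probability $1-o(1)$, no atom is drawn more than $\log n$ times. On that event, $\|\hf\|_P^2\ge\|\hf\|_n^2/\log n$. Averaging over the atoms shows that some $P$ satisfies
\[
\E\|\hf\|_P^2\ge\frac{c\bar\Lambda}{n\log^2n}\ge\frac{c}{\log^3n}\min\Big\{1,\ \delta+\frac\Lambda n\Big\}.
\]
This proves (c).
\end{proof}

\end{document}
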